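# Fast-Forward-to-Delete: Certified Nonconvex Unlearning with Sublinearly Many Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified unlearning algorithm must return a model distributed like one retrained without the deleted data, at less than the cost of retraining. For nonconvex losses trained by $T$ steps of gradient descent, rewinding gives such a guarantee, but its noise is exponential in $T$ as soon as a single step is saved. We show that gradient descent can instead be *fast-forwarded*. For analytic nonconvex losses, and gradient descent carrying an inverse-polynomially small Gaussian dither, we sample the retrained model up to negligible total variation distance using $\tilde O(T^{7/8})$ gradient evaluations in total. The bound holds for any number of deletions, is polylogarithmic in the dimension, and allows chaotic trajectories. For undithered gradient descent, the cost is polylogarithmic in the sensitivity of the trajectory. We prove that the exponent $7/8$ is optimal over losses with analyticity radius at least $T^{-1/4}$, even given the whole training trajectory, and that it cannot be lowered below $5/6$ for a fixed radius. Finally, we show that bounds on finitely many derivatives allow essentially no saving.

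## 1 Introduction

Machine unlearning removes training data from a model that has already been trained. The certified version of this task asks that the result be statistically indistinguishable from retraining on the retained data [3]. Retraining itself has no unlearning error and loses no accuracy. The question is how much computation can be saved while nearly keeping both properties.

For strongly convex losses, Descent-to-Delete [4] answers this question: its noise decays exponentially with the number $K$ of unlearning steps. For nonconvex losses, Mu and Klabjan [1] introduced Rewind-to-Delete (R2D), which returns to step $T-K$ and repeats the last $K$ steps on the retained data. When $m$ of $n$ samples are deleted, its noise is at least a multiple of
$$\frac mn\left((1+\eta L)^T-(1+\eta L)^K\right),$$
where $\eta$ is the step size and $L$ is the smoothness constant. For constant $\eta L$, this is exponential in $T$ for every $K<T$. The authors list the slow decay in $K$ as the first limitation of their method.

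The difficulty is that the retrained model is specified by a trajectory. An accelerated optimizer finds a stationary point sooner, but generally a different one. A numerical approximation of the trajectory makes errors that later saddle points can amplify exponentially. It is therefore not clear that any of the $T$ steps can be skipped.

In this work, we show that all but a vanishing fraction can be skipped when the loss is analytic. This includes neural networks with tanh, softplus or GELU activations, trained with cross-entropy and weight decay. Our algorithm, Fast-Forward-to-Delete (F2D), crosses a window of $h$ steps with about $\sqrt h$ gradients. A tiny dither in the learner absorbs the numerical error of each window, so errors add in total variation instead of compounding in distance. Table 1 compares the guarantees.

**Table 1.** Unlearning after gradient descent, with $\eta L$ and the regularity constants fixed. Here $\Gamma$ bounds the amplification of perturbations along the retraining trajectory.

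| Algorithm | Loss | Learner | Gradients | Noise |
|---|---|---|---|---|
| Descent-to-Delete [4] | Strongly convex | GD, output noise | $K$ | $e^{-\Omega(K)}$ |
| R2D [1] | Smooth, nonconvex | GD, output noise | any $K<T$ | $\frac mn e^{\Omega(T)}$ |
| **F2D, Theorem 3.1** | Analytic, nonconvex | Dithered GD | $\tilde O(T^{7/8})$ | $1/\mathrm{poly}(d,T)$ |
| **F2D, Corollary 3.2** | Analytic, nonconvex | GD, output noise | $T^{7/8}\,\mathrm{polylog}(dT\Gamma/\sigma)$ | any $\sigma\in(0,1]$ |

We make three contributions.

- We prove that $T$ steps of dithered gradient descent on an analytic nonconvex loss can be simulated in total variation with $\tilde O(T^{7/8})$ gradients. To our knowledge, this is the first certified method that is polynomially cheaper than gradient descent retraining on this whole class with negligible noise.
- For the undithered learner of [1], we replace noise proportional to the sensitivity by computation polylogarithmic in it.
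- We prove lower bounds for all randomized first-order unlearning algorithms. They show that the exponent is optimal on the class described above and that finite smoothness does not suffice.

### 1.1 Related Work

**Certified unlearning.** The closest work is [1] and its stochastic extension [2], whose nonconvex bounds are both exponential in $T$. Langevin unlearning [5] and the coupling method of [7] use training noise calibrated to hide the deleted samples. Our dither is unrelated to $m$ and $n$, and can be reduced at polylogarithmic cost. Noisy fine-tuning [6] needs no smoothness, but its certificate does not compare against ordinary retraining.

**Numerical integration.** Matrix powers admit polynomial approximations of square-root degree [8], which settles the noiseless quadratic case. Separating a linear part from a nonlinear remainder is the principle of exponential integrators [9]. Lee, Song and Vempala [10] use Picard iteration at a few interpolation nodes to obtain high accuracy, and Chebyshev integrators are applied to strongly convex optimization in [11]. We also use the low numerical rank of real Vandermonde matrices [12] and one-shot coupling [13]. Our additions are an interpolation lemma for the nonlinear discrete dynamics, a compression of the dither, and a global cost bound without any stability assumption. Parallel-in-time optimization [14, 15] targets latency, whereas we reduce the total number of gradients.

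**Nonconvex acceleration.** An $\epsilon$-stationary point can be found with $\tilde O(\epsilon^{-7/4})$ gradients under a Lipschitz Hessian, and with $\tilde O(\epsilon^{-5/3})$ under a Lipschitz third derivative [16]. Both exponents are optimal for deterministic methods [18], and the first is also optimal for randomized methods [19]. With $T=\epsilon^{-2}$, they become $7/8$ and $5/6$. These algorithms do not reproduce the output of gradient descent. Our window count adapts the saddle-escape and "improve or localize" arguments of Jin et al. [17]. Our lower bound uses conditioning on random rotations, as in [19], with a different hard function.

## 2 Algorithm

Let $\mathcal D=\{z_1,\dots,z_n\}$ have empirical loss $f_{\mathcal D}=\frac1n\sum_i f_{z_i}$ on $\mathbb R^d$. Let $Z\subset\mathcal D$ be the deleted set and $\mathcal D'=\mathcal D\setminus Z$. We count evaluations of the full gradient and work in exact real arithmetic.

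**Definition 2.1** [1, 3]. An algorithm $U$ is $(\epsilon,\delta)$ certified for a learner $A$ if, for every deletion, its output $X$ and the retrained model $Y=A(\mathcal D')$ satisfy
$$\mathbb P[X\in E]\le e^\epsilon\,\mathbb P[Y\in E]+\delta,\qquad \mathbb P[Y\in E]\le e^\epsilon\,\mathbb P[X\in E]+\delta$$
for all events $E$. For $\epsilon=0$, this says that the total variation distance is at most $\delta$.

Suppose a nonnegative loss has initial value at most $\Delta$ and $\eta\le1/L$. Dividing the loss by $\Delta$ and the parameters by $\sqrt{\eta\Delta}$ makes the step size one, and makes both the initial loss and the smoothness constant at most one. We use these units throughout. Derivatives are measured in operator norm.

**Assumption 2.2.** The loss $f=f_{\mathcal D'}$ is smooth and nonnegative, and $f(\theta_0)\le1$. There are $\rho\ge1$ and $0<R\le1$ such that, at every point within distance $4$ of $\mathcal S=\{f\le2\}$,
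$$\|\nabla^2f\|\le1,\qquad \|D^{k+3}f\|\le\rho\,k!\,R^{-k}\quad(k\ge0).$$

Thus $\rho$ is a Lipschitz constant for the Hessian and $R$ is a radius of analyticity. By compactness, every nonnegative real-analytic loss with bounded sublevel sets satisfies the assumption for a small enough step size, with constants independent of $T$.

> **Algorithm 1. $A$: dithered gradient descent.**
> Starting from $\theta_0$, iterate $\theta_{t+1}=\theta_t-\nabla f_{\mathcal D}(\theta_t)+\nu\xi_t$ with independent $\xi_t\sim\mathcal N(0,I_d)$. Return $\theta_T$.

To describe unlearning, fix a point $x$ and put
$$g=\nabla f(x),\qquad M=I-\nabla^2f(x),\qquad N(y)=g+\nabla^2f(x)y-\nabla f(x+y).$$
In coordinates centered at $x$, a gradient step is the map
$$\Psi(y)=My-g+N(y).$$
We write $\Psi^t$ for its $t$-fold iterate. Set
$$\Lambda=\log(1/\nu),\qquad r=r(h)=\Lambda^{-4}\min\{R,1/(\rho h)\},\qquad G_t=\sum_{s<t}M^sg.$$
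We call a window $(x,h)$ *admissible* if
$$x\in\mathcal S,\qquad \|M\|\le1+1/h,\qquad \|G_h\|\le r(h).$$

Appendix A.1 constructs three ingredients. A randomized routine $\mathrm{Test}(x,h)$ checks admissibility. A set of $q=O(\Lambda^3)$ times $s_i$ and weights $\ell_i(t)$, independent of $f$, interpolates trajectories in admissible windows. A routine $\mathrm{Solve}(y,t)$ approximates $\Psi^t(y)$ using $\tilde O(\sqrt h)$ gradients.

> **Algorithm 2. $U$: F2D unlearning.**
> Set $x=\theta_0$ and $t=0$. While $t<T$:
> 1. Set $h=1$. While $2h\le T-t$ and $\mathrm{Test}(x,2h)$ accepts, double $h$.
> 2. If $h=1$, take one dithered gradient step on $f_{\mathcal D'}$. Otherwise replace $x$ by $\mathrm{Jump}(x,h)$.
> 3. Increase $t$ by $h$.
>
> Return $x$.

> **Algorithm 3. $\mathrm{Jump}(x,h)$.**
> 1. Draw independent $\xi_0,\dots,\xi_{h-1}\sim\mathcal N(0,I_d)$. For $i,j\le q$, form $\xi^{ij}=\sum_{t=0}^{h-2}\ell_i(t+1)\,\ell_j(h-1-t)\,\xi_t$.
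> 2. Compute $w_i=\mathrm{Solve}(0,s_i)$ for $i\le q$.
> 3. Return
> $$x+\mathrm{Solve}(0,h)+\sum_{i,j}\left[\mathrm{Solve}(w_i+\nu\xi^{ij},s_j)-\mathrm{Solve}(w_i,s_j)\right]+\nu\xi_{h-1}.$$

Algorithm 2 is given the gradient budget $K$ in (1) below, and returns $\theta_0$ if it would exceed that budget. If $K\ge T$, it simply retrains.

## 3 Analyses

**All proofs are in Appendix A.** Our main theorem bounds the cost and the unlearning error together.

**Theorem 3.1.** *There are absolute constants $C_0,C\ge1$ with the following property. Suppose Assumption 2.2 holds and $0<\nu\le(2dT)^{-C_0}$. Then Algorithm 2 is $(0,\sqrt\nu)$ certified for Algorithm 1 and uses at most*
$$K=C\log^{14}(1/\nu)\left(\rho^{1/4}T^{7/8}+R^{-1/2}T^{3/4}\right)\tag{1}$$
*gradient evaluations.*

Neither $m$ nor $n$ appears in the theorem. Every performance guarantee for the retrained model transfers to the unlearned model, with additional failure probability $\sqrt\nu$.

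The algorithm uses only $\theta_0$, the retained data and fresh randomness. It therefore needs no checkpoint, and its guarantee also holds for repeated or adaptively chosen requests. For the same reason, Theorem 3.1 is a statement about gradient descent itself and applies equally to the original training run.

The exponent has a simple source. A window of length $h$ ends only when the trajectory moves by about $1/h$, which lowers the loss by about $h^{-3}$. There can thus be only about $\min\{T/h,h^3\}$ such windows. Each costs about $\sqrt h$, and the total is largest at $h=T^{1/4}$.

We next consider the black-box learner of [1], which adds noise only to its output.

**Corollary 3.2.** *Let $A$ run $T$ undithered gradient steps and add $\mathcal N(0,\sigma^2I_d)$, where $0<\sigma\le1$. Suppose Assumption 2.2 holds and, along the retraining trajectory, $\|\partial\theta_t/\partial\theta_s\|\le\Gamma$ for all $s\le t\le T$. For every $\delta\in(0,1)$, there is a $(0,\delta)$ certified algorithm for $A$ using*
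$$O\!\left(\log^{14}\!\Big(\frac{2dT\Gamma}{\sigma\delta}\Big)\left(\rho^{1/4}T^{7/8}+R^{-1/2}T^{3/4}\right)\right)$$
*gradient evaluations.*

For example, $\Gamma=(1+\mu)^T$ is valid when $\nabla^2f\succeq-\mu I$. Once the budget passes the displayed threshold, the required noise falls faster than any power of the budget.

One might hope to do better by using the trained model. In the following lower bounds, the unlearner receives the data and the *entire training trajectory*. It may be randomized and may query $\nabla f_z$ at arbitrary points, for all $z$ at once.

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. Let $T\ge C$, $n\ge2$ and $T^{-1/4}\le R\le1$. There is a family of problems in dimension $d=O(T^4)$, satisfying Assumption 2.2 with $\rho=1$ and radius $R$, such that for every $\nu\le(2ndT)^{-C}$, every $(1,\frac12)$ certified algorithm for Algorithm 1 needs at least*
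$$c\,T^{5/6}R^{-1/6}$$
*queries in the worst case to delete one sample.*

At $R=T^{-1/4}$, this matches (1). Assumption 2.2 weakens as $R$ decreases, so the complexity of unlearning over all losses with $\rho=1$ and radius at least $T^{-1/4}$ is $\tilde\Theta(T^{7/8})$.

Analyticity cannot be replaced by bounds on any fixed number of derivatives.

**Proposition 3.4.** *Fix $p\ge2$, and let $T\ge C_p$, $n\ge2$, $d=T+1$ and $\nu\le(2ndT)^{-C_p}$. There is a family of smooth nonnegative losses with $f_z(\theta_0)\le1$ and $\|D^kf_z\|\le1$ for $2\le k\le p$, on which every $(1,\frac12)$ certified algorithm for Algorithm 1 needs at least $T-2$ queries in the worst case.*

## 4 Conclusion

On analytic nonconvex losses, the distribution of a retrained model can be reproduced with polynomially fewer gradients than retraining uses. Exponential sensitivity does not prevent this, because a negligible dither keeps numerical errors from compounding. Extending the result to mini-batch training and finding the exact exponent for a fixed analyticity radius remain open.

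## A Proofs

### A.1 Proof of Theorem 3.1

We may assume $\rho\le\sqrt T$ and $R\ge T^{-1/2}$, since otherwise $K\ge T$. We write $\mathrm{poly}$ for any quantity bounded by $(2dT\Lambda)^{O(1)}$. Implied constants do not depend on $C_0$, which we choose last. Thus $\Lambda$ exceeds any required absolute constant, and every $\mathrm{poly}$ below is at most $\nu^{-1/4}$. Note that
$$1/r\le\mathrm{poly},\qquad r\le\Lambda^{-4}R,\qquad \rho hr\le\Lambda^{-4}.\tag{2}$$

Put $b=1+1/h$ and $\omega=\sqrt d+2\sqrt\Lambda$. Gaussian concentration gives $\mathbb P[\|\xi_t\|>\omega]\le\nu^2$.

For $x\in\mathcal S$, moving a distance $2$ against the gradient gives $0\le2-2\|g\|+2$, so $\|g\|\le2$. Also $0\preceq M\preceq2I$, so $\|G_t\|$ is nondecreasing in $t$. In an admissible window, $\|g\|\le r$ and $\|M^t\|\le e$ for $t\le h$.

#### A.1.1 Polynomials in the Hessian

**Lemma A.1.** *Let $x\in\mathcal S$ and let $w_0,w_1,\dots$ be known vectors.*

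1. *The sum $\sum_{j=0}^kM^jw_j$ can be computed to any prescribed accuracy with $k+1$ gradients.*
2. *If $\|M\|\le b$, then $\sum_{j=0}^hM^jw_j$ can be computed to accuracy $\nu^2\max_j\|w_j\|$ with $O(\sqrt{h\Lambda})$ gradients.*

*Proof.* For part 1, use Horner's rule. Replace each product $\nabla^2f(x)w$ by $(\nabla f(x+\tau w)-g)/\tau$. The error is at most $\rho\tau\|w\|^2/2$ and is later amplified by at most $2^k$, so small enough $\tau$ suffices.

For part 2, we use [8, Theorem 3.3]: for positive integers $j,k$, some polynomial of degree at most $k$ is within $2e^{-k^2/(2j)}$ of $\lambda^j$ on $[-1,1]$. Rescale to $[-b,b]$ and take $k=\lceil\sqrt{8h\Lambda}\rceil$. Each $M^j$ with $j\le h$ is then approximated within $2e\nu^4$. Collect equal powers and apply part 1. ∎

**Lemma A.2.** *For $x\in\mathcal S$, there is a routine $\mathrm{Test}(x,h)$ using $O(\Lambda\sqrt h)$ gradients that accepts an inadmissible window with probability at most $\sqrt d\,\nu^2$. It always accepts if*
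$$\|M\|\le1+\frac1{2h}\quad\text{and}\quad\|G_h\|\le\frac r2.\tag{3}$$

*Proof.* Draw a uniform unit vector $u$. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Compute $\mathsf T_k\big(M/(1+\frac1{2h})\big)u$ within $1/2$, and reject if the computed norm exceeds $2$. Under (3), the true norm is at most $1$.

If $\|M\|>b$, the rescaled matrix has an eigenvalue at least $1+\frac1{3h}$. Since $\mathsf T_k(1+y)\ge\frac12(1+\sqrt{2y})^k$, some $k=O(\Lambda\sqrt h)$ makes the polynomial at least $3\nu^{-2}$ there. The corresponding component of $u$ has magnitude at least $\nu^2$, except with probability $\sqrt d\,\nu^2$. When it does, the routine rejects.

If it has not rejected, compute $G_h$ by Lemma A.1(2), and accept if the computed norm is at most $3r/4$. When $\|M\|\le b$, the error is at most $2\nu^2\le r/4$. Both claims follow. ∎

#### A.1.2 Interpolating the trajectory

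Fix an admissible window. The degree-$j$ Taylor term of $N$ is given by a multilinear map of norm at most $\rho R^{2-j}/(j(j-1))$. Extending this map to complex arguments increases its norm by at most $2^{j/2}$. Summing the series shows that $N$ extends holomorphically to $\|y\|\le R/4$ in $\mathbb C^d$, with
$$\|N(y)\|\le2\rho\|y\|^2,\qquad \|DN(y)\|\le4\rho\|y\|.\tag{4}$$
For $\zeta\in\mathbb C$, define $\Psi_\zeta(y)=My-\zeta g+N(y)$, so that $\Psi_1=\Psi$.

**Lemma A.3.** *If $r\le a\le10r$, $\|y\|\le a$ and $|\zeta|\le a/r$, then for all $t\le h$,*
$$\|\Psi_\zeta^t(y)\|<4a,\qquad \|D\Psi_\zeta^t(y)\|\le3.$$

*Proof.* The iterates satisfy
$$y_t=M^ty-\zeta G_t+\sum_{s<t}M^{t-1-s}N(y_s).\tag{5}$$
By induction, (2) and (4), their norms are at most $ea+a+2eh\rho(4a)^2<4a$. The Jacobian has norm at most $(b+16\rho a)^h\le3$. ∎

The next lemma is the main technical step. It says that a few fixed times determine every analytic function of the trajectory throughout the window.

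**Lemma A.4.** *There are $q=O(\Lambda^3)$ times $s_i\in\{0,\dots,h\}$ and weights $\ell_i(t)\in[-1,1]$, depending only on $h$ and $\nu$, with the following property. Let $r\le a\le5r$ and $y\in\mathbb C^d$ with $\|y\|\le a$. Let $\psi$ be holomorphic on the ball of radius $8a$, with values in the unit ball of a finite-dimensional normed space. Then*
$$\Big\|\psi(\Psi^t(y))-\sum_{i=1}^q\ell_i(t)\,\psi(\Psi^{s_i}(y))\Big\|\le\nu^2\qquad(0\le t\le h).$$

*Proof.* By applying linear functionals, we may take $\psi$ scalar. Put $P=\lceil4\Lambda\rceil$ and $J=\lceil C'\Lambda^2\rceil$, where $C'$ is a large absolute constant.

*Step 1: geometric sequences.* Partition $\{0,\dots,h\}$ into $\{0\}$ and its intersections with the intervals $[k,2k)$, for $k=1,2,4,\dots$. Let $\mathcal V$ be the space of real sequences that are polynomials of degree less than $J$ on each part. Its dimension $q$ is $O(\Lambda^3)$.

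For $\lambda=e^{-w}\in(0,b^P]$ and $t\in[k,2k)$, write $\lambda^t=e^{-2kw}e^{w(2k-t)}$. Truncating the series of the second factor leaves an error at most
$$e^{-2kw}\sum_{j\ge J}\frac{(k|w|)^j}{j!}\le2^{-J}e^{-2kw+2k|w|}\le2^{-J}e^{4P},$$
because $w\ge-P/h$. The sequence for $\lambda=0$ lies in $\mathcal V$.

Choose the times $s_i$ to maximize the absolute determinant of a basis of $\mathcal V$ evaluated at those times. Let $\ell_i\in\mathcal V$ be the associated Lagrange basis. Cramer's rule gives $|\ell_i(t)|\le1$. Interpolation is exact on $\mathcal V$, so
$$\Big|\lambda^t-\sum_i\ell_i(t)\lambda^{s_i}\Big|\le(q+1)2^{-J}e^{4P}\qquad(0\le\lambda\le b^P).\tag{6}$$

*Step 2: mixtures of geometric sequences.* For a sequence $c=(c_0,\dots,c_h)$, define
$$|c|_k=\sup\Big\{\Big|\sum_tp_tc_t\Big|:\ p(\lambda)=\sum_{t=0}^hp_t\lambda^t,\ \sup_{[0,b^k]}|p|\le1\Big\}.$$
By the Hahn–Banach and Riesz theorems, this is the least total variation of a complex measure $\pi$ on $[0,b^k]$ with $c_t=\int\lambda^t\,d\pi$. Taking product measures gives, for termwise products,
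$$|cc'|_{k+k'}\le|c|_k\,|c'|_{k'}.\tag{7}$$

Now let $k\ge1$, $\lambda_0\in[0,b]$ and $\hat c_t=\sum_{s<t}\lambda_0^{t-1-s}c_s$. Then
$$\sum_tp_t\hat c_t=\int\frac{p(\lambda)-p(\lambda_0)}{\lambda-\lambda_0}\,d\pi(\lambda).$$
On an interval of length at least one, Markov's polynomial inequality gives $\sup|p'|\le2h^2\sup|p|$. Hence
$$|\hat c|_k\le2h^2|c|_k.\tag{8}$$

*Step 3: expanding the trajectory.* By Lemma A.3, $\Psi_\zeta^t(\zeta y)$ stays inside the ball of radius $8a$ for $|\zeta|\le2$. It vanishes at $\zeta=0$. Write
$$\Psi_\zeta^t(\zeta y)=\sum_{k\ge1}\zeta^ky_t^{(k)},\qquad \psi(\Psi_\zeta^t(\zeta y))=\sum_{k\ge0}\zeta^kc_t^{(k)}.$$
Cauchy's estimate gives $|c_t^{(k)}|\le2^{-k}$.

Work in an orthonormal eigenbasis of $M$. Let $\mu_k$ be $d^2/a$ times the largest $|\cdot|_k$ norm of a coordinate sequence of $y^{(k)}$. Put $B=3h^2d^2$. Since $y_t^{(1)}=M^ty-G_t$, inequality (8) gives $\mu_1\le B$.

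By Cauchy's estimate on the polydisc of radius $a/\sqrt d$, the absolute values of the degree-$j$ monomial coefficients of $\psi$ sum to at most $(d^2/a)^j$. The same holds for each coordinate of $N/a$, which is bounded by one by (2) and (4), and has no terms of degree below two.

For $k\ge1$, inequality (7) now gives the first bound below. For $k\ge2$, equation (5) and inequalities (7) and (8) give the second:
$$|c^{(k)}|_k\le\sum_{j\ge1}\ \sum_{k_1+\dots+k_j=k}\ \prod_{i=1}^j\mu_{k_i},\qquad \mu_k\le B\sum_{j\ge2}\ \sum_{k_1+\dots+k_j=k}\ \prod_{i=1}^j\mu_{k_i}.$$
Here all $k_i$ are positive.

Let $\tau=1/(8B^2)$ and $u_k=\sum_{i\le k}\mu_i\tau^i$. Then $u_{k+1}\le B\tau+B\sum_{j\ge2}u_k^j$, so induction gives $u_k\le1/(4B)$. The first bound then yields $|c^{(k)}|_k\le\tau^{-k}$. This also holds for the constant sequence $c^{(0)}$.

*Step 4: summing the errors.* Set $\zeta=1$. Apply (6) to the terms with $k\le P$, and Cauchy's estimate to the others. The interpolation error is at most
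$$(P+1)(8B^2)^P(q+1)2^{-J}e^{4P}+(q+1)2^{-P}.$$
Since $\log(8B^2)\le\Lambda$, the first term is at most $\nu^2/2$ for large enough $C'$. The second is at most $\nu^2/2$ because $2^{-P}\le\nu^{2.7}$. ∎

#### A.1.3 Crossing one window

**Lemma A.5.** *In an admissible window, there is a routine $\mathrm{Solve}(y,t)$ that, for real $\|y\|\le5r$ and $t\le h$, computes $\Psi^t(y)$ within $\mathrm{poly}\cdot\nu^2$. It uses $O(q\Lambda^{3/2}\sqrt h)$ gradients.*

*Proof.* Maintain estimates $\hat y_k$ for $k\in\{s_1,\dots,s_q,t\}$, initially zero. Update them simultaneously by
$$\hat y_k\leftarrow\Pi\Big[M^ky+\sum_{s<k}M^{k-1-s}\Big(-g+\sum_i\ell_i(s)N(\hat y_{s_i})\Big)\Big],$$
where $\Pi$ projects onto the ball of radius $20r$. By Lemma A.1, one sweep takes $O(q\sqrt{h\Lambda})$ gradients and has computational error $\mathrm{poly}\cdot\nu^2$.

The true trajectory lies in this ball by Lemma A.3. Compare the update with (5), using Lemma A.4 with $\psi=N$ and $a=5r$. The largest error $E$ satisfies
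$$E_{\rm new}\le80e\,hq\rho r\,E+\mathrm{poly}\cdot\nu^2\le E/2+\mathrm{poly}\cdot\nu^2,$$
by (2) and $q=O(\Lambda^3)$. Thus $\lceil3\Lambda\rceil$ sweeps suffice. ∎

**Lemma A.6.** *In an admissible window, $\mathrm{Jump}(x,h)$ uses $O(\Lambda^{21/2}\sqrt h)$ gradients. Its law is within total variation distance $\mathrm{poly}\cdot\nu$ of the result of $h$ dithered steps from $x$.*

*Proof.* There are $O(q^2)$ calls to Solve, which gives the cost.

Use the same noise vectors in both procedures. Condition on $\xi_0,\dots,\xi_{h-2}$ and suppose that their norms are at most $\omega$. This fails with probability at most $h\nu^2$.

Let $\bar y_t=\Psi^t(0)$, and let $y_t$ be the dithered trajectory in the same coordinates. Their difference $e_t=y_t-\bar y_t$ satisfies
$$e_{t+1}=D\Psi(\bar y_t)e_t+\nu\xi_t+e_t',\qquad \|e_t'\|\le\rho\|e_t\|^2/2.$$
Products of consecutive Jacobians have norm at most $3$ by Lemma A.3. Induction gives $\|e_t\|\le4h\nu\omega$ for $t<h$. Therefore, up to an error $\mathrm{poly}\cdot\nu^2$,
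$$y_h-\nu\xi_{h-1}=\bar y_h+\nu\sum_{t=0}^{h-2}D\Psi^{h-1-t}(\bar y_{t+1})\,\xi_t.\tag{9}$$

We interpolate each Jacobian twice. First apply Lemma A.4 with $a=5r$ and $\psi(y)=y/(40r)$. The interpolation error is holomorphic in the initial point, so Cauchy's estimate gives
$$\Big\|D\Psi^k(y)-\sum_j\ell_j(k)D\Psi^{s_j}(y)\Big\|\le40\nu^2\qquad(k\le h,\ \|y\|\le4r).$$
Next apply the lemma with $a=r$, initial point $0$ and $\psi=D\Psi^{s_j}/3$. This gives
$$\Big\|D\Psi^{s_j}(\bar y_t)-\sum_i\ell_i(t)D\Psi^{s_j}(\bar y_{s_i})\Big\|\le3\nu^2.$$
Consequently, up to an error $\mathrm{poly}\cdot\nu^2$, the right side of (9) equals
$$\bar y_h+\nu\sum_{i,j}D\Psi^{s_j}(\bar y_{s_i})\,\xi^{ij}.\tag{10}$$

We have $\|\xi^{ij}\|\le h\omega$, so all inputs to Solve have norm at most $5r$. On that ball, Lemma A.3 and Cauchy's estimate give $\|D^2\Psi^{s_j}\|\le1/r$. By Taylor's theorem and Lemma A.5, each bracket in Algorithm 3 equals the corresponding term of (10) within $\mathrm{poly}\cdot\nu^2$.

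The two conditional output laws are thus Gaussians with covariance $\nu^2I$ whose means differ by $\mathrm{poly}\cdot\nu^2$. Their total variation distance is at most this difference divided by $\nu$. ∎

#### A.1.4 Counting the windows

Consider an ideal process that runs the true dithered iteration on $f$ and marks windows by applying the tests of Algorithm 2, with independent randomness, to the true iterates. Put $k_0=\lceil9\Lambda\rceil$. For the analysis, continue the trajectory until time $T'=(k_0+1)T$.

For $t<T$ and a power of two $h\le T$, call $(t,h)$ *quiet* if
$$\|\theta_s-\theta_t\|\le r(h)/4\qquad(t\le s\le t+k_0h).$$

**Lemma A.7.** *Given $\theta_t=x\in\mathcal S$ with $\|M\|>1+\frac1{2h}$, the probability that $(t,h)$ is quiet is at most $\nu^2$.*

*Proof.* Let $u$ be a unit top eigenvector of $M$, with eigenvalue $\lambda$, and put $k=k_0h$. Fix all the noise except $\langle\xi_t,u\rangle$. Suppose two values of this component, differing by $\gamma$, both give quiet trajectories.

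Their difference after $j$ steps satisfies $w_1=\nu\gamma u$ and $w_{j+1}=(M+E_j)w_j$, where $\|E_j\|\le\rho r$. Expanding the product and using (2),
$$\|w_k-M^{k-1}w_1\|\le\big((\lambda+\rho r)^{k-1}-\lambda^{k-1}\big)\|w_1\|\le\tfrac12\lambda^{k-1}\|w_1\|.$$
Hence $r/2\ge\|w_k\|\ge\lambda^{k-1}\nu|\gamma|/2$. Since $\lambda^{k-1}\ge e^{0.4(9\Lambda-1)}\ge\nu^{-3}$, we get $|\gamma|\le\nu^2$. The quiet values of a standard Gaussian variable therefore lie in an interval of length $\nu^2$. ∎

Suppose $\|\xi_t\|\le\omega$ for all $t<T'$, and write $v_t=\theta_{t+1}-\theta_t$. If $\theta_t\in\mathcal S$, then $\|v_t\|\le3$, and smoothness gives
$$f(\theta_{t+1})\le f(\theta_t)-\tfrac12\|v_t\|^2+\nu\langle\xi_t,v_t\rangle\le f(\theta_t)-\tfrac14\|v_t\|^2+\nu^2\omega^2.$$
By induction, the trajectory stays in $\mathcal S$ and
$$\sum_{t<T'}\|v_t\|^2\le5.\tag{11}$$

Let $\mathcal G$ be the event that these noise bounds hold, no test accepts an inadmissible window, and every quiet pair has $\|M\|\le1+\frac1{2h}$. Lemmas A.2 and A.7 give $\mathbb P[\mathcal G^c]\le\mathrm{poly}\cdot\nu^2$.

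On $\mathcal G$, for a quiet pair, equation (5) with the noise included gives
$$\|G_h\|\le r/4+eh(2\rho r^2+\nu\omega)\le r/2.$$
So (3) holds, and the test accepts every quiet pair.

Let $N_h$ count the windows of length $h$ for which the test rejected $2h$. Clearly $N_h\le T/h$. If such a window starts at $t$, then $(t,2h)$ is not quiet. By Cauchy–Schwarz, the next $2k_0h$ steps contribute at least $r(2h)^2/(32k_0h)$ to (11). The starting times are at least $h$ apart, so each step is counted at most $2k_0$ times. Hence
$$N_h\le\frac{320k_0^2h}{r(2h)^2}=O\big(\Lambda^{10}(\rho^2h^3+hR^{-2})\big).$$
Combine the two bounds on $N_h$, using $\min\{X,Y\}\le X^{7/8}Y^{1/8}$ for the first term and $\min\{X,Y\}\le X^{3/4}Y^{1/4}$ for the second. This gives
$$N_h\sqrt h=O\big(\Lambda^{5/2}(\rho^{1/4}T^{7/8}+R^{-1/2}T^{3/4})\big).$$

There are $O(\Lambda)$ values of $h$. Every other window covers more than half of the remaining time, so those windows contribute $O(\Lambda\sqrt T)$ to the sum of $\sqrt h$. By Lemmas A.2 and A.6, a window and its tests cost $O(\Lambda^{21/2}\sqrt h)$. On $\mathcal G$, the windows of the ideal process therefore fit within the budget (1).

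Finally, couple Algorithm 2 with the ideal process. While they agree, use the same test randomness and maximally couple the next window's endpoint. Windows of length one are exact. By Lemma A.6, the probability of separating at some admissible window is at most $T\cdot\mathrm{poly}\cdot\nu$. Outside this event and $\mathcal G^c$, the outputs agree and the budget is respected. The total variation distance is at most $\mathrm{poly}\cdot\nu\le\sqrt\nu$. ∎

### A.2 Proof of Corollary 3.2

We may again assume $\rho\le\sqrt T$. Run Algorithm 2 with $\nu=(\sigma\delta/(2dT\Gamma))^{C'}$ for a large absolute constant $C'$, and add $\mathcal N(0,\sigma^2I)$.

Let $e_t$ be the difference between the dithered and undithered trajectories on $f$. Except with probability $T\nu^2$, all dither vectors have norm at most $\omega$. Linearizing along the undithered trajectory then gives
$$\|e_t\|\le\Gamma\sum_{s<t}\big(\nu\omega+\rho\|e_s\|^2/2\big).$$
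Since $2\rho\Gamma^2T^2\nu\omega\le1$, induction gives $\|e_T\|\le2\Gamma T\nu\omega$. After the output noise is added, the total variation distance from $A(\mathcal D')$ is at most
$$\sqrt\nu+T\nu^2+2\Gamma T\nu\omega/\sigma\le\delta.\qquad∎$$

### A.3 Proof of Theorem 3.3

The hard loss has a clock coordinate that moves a region of negative curvature along a chain. Deleting a sample creates a small pulse, which this region carries along the chain. Each link applies a hidden rotation to the pulse. We first show that these rotations must be traversed one at a time.

**Lemma A.8.** *Let $k\le T$ and $D>4T$. Let $V_0,\dots,V_k$ be independent Haar-distributed orthogonal matrices on $\mathbb R^D$, and let $\mathbf e$ be an independent uniform unit vector. A query specifies vectors $y_j,y_j'$ and returns $V_jy_j$ and $V_j^\top y_j'$ for all $j$. Suppose an algorithm makes $T$ queries, receives $\mathbf e$, makes at most $k-1$ more queries, and returns a unit vector $w$. Then*
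$$\mathbb E\langle w,V_{k-1}\cdots V_0\mathbf e\rangle^2\le(k+1)^2\frac{4T}{D-4T}.$$

*Proof.* Number the queries made after receiving $\mathbf e$ from one. Pad them if necessary, and treat $w$ as the input $y_k$ of query $k$. Let $W_j^i$ be the span of all vectors $y_j$ and $V_j^\top y_j'$ through query $i$, including the initial $T$ queries. Its dimension is at most $4T$.

Put $\mathbf e_i=V_{i-1}\cdots V_0\mathbf e$, and let $X_i$ be the norm of its projection onto $W_i^i$. Independence gives $\mathbb EX_0^2\le4T/D$.

Condition on the algorithm's randomness, on $\mathbf e$, on the answers through query $i$, and on all $V_j$ with $j\ne i$. This determines $\mathbf e_i$ and $W_{i+1}^{i+1}$. By invariance of Haar measure, $V_i$ is uniform subject to its known action on $W_i^i$.

The image under $V_i$ of the component of $\mathbf e_i$ orthogonal to $W_i^i$ is therefore uniform on a sphere of radius at most one, in dimension at least $D-4T$. Its projection onto $W_{i+1}^{i+1}$ has mean square at most $4T/(D-4T)$. The other component has norm $X_i$. Thus
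$$\|X_{i+1}\|_{L^2}\le\|X_i\|_{L^2}+\sqrt{4T/(D-4T)}.$$
Finally, $|\langle w,\mathbf e_k\rangle|\le X_k$. ∎

**The pulse.** Let $p_0$ be a large absolute constant and $c_1$ a small one. Set
$$v=T^{-1/2},\qquad p=p_0(R^2/v)^{2/3},\qquad \beta=c_1\sqrt R,$$
$$\kappa=\beta/p,\qquad \alpha=\beta/\sqrt p,\qquad \lambda=2\alpha/v.$$
Then $p\ge p_0$ and
$$\alpha=c_1p_0^{-1/2}(TR)^{-1/6},\qquad \kappa\lambda=\frac{2c_1^2}{p_0^{3/2}R},\qquad \kappa\alpha T=\Omega(\sqrt T).\tag{12}$$

The clock has potential $\chi(s)=(1-\sin vs)/2$. Its unperturbed iterates are
$$\bar s_0=0,\qquad \bar s_{t+1}=\bar s_t+\tfrac v2\cos v\bar s_t.$$
For $t\le T$ we have $0\le v\bar s_t\le1/2$, so $\lambda\bar s_T\in[\alpha T/2,\alpha T]$.

Let $\phi(x)=\cosh(\kappa x)^{-p}$ and $(\mathsf P\phi)(x)=\frac34\phi(x)+\frac18\phi(x-1)+\frac18\phi(x+1)$. For $j\in\mathbb Z$, define
$$w_j(s)=\frac{\phi(x-\alpha\cos vs)-(\mathsf P\phi)(x)}{\phi(x)},\qquad x=j-\lambda s.$$
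With $\phi_t(j)=\phi(j-\lambda\bar s_t)$ and $B_t=\mathsf P+\operatorname{diag}(w_j(\bar s_t))$, this definition gives exactly
$$B_t\phi_t=\phi_{t+1}.\tag{13}$$

We need two estimates on $w_j$. For $|\operatorname{Im}s|\le2R$ and complex $|\tau|\le1$, (12) gives $|\operatorname{Im}\kappa(x+\tau)|\le\pi/4$. In this strip, $|(\log\phi)'|\le\beta$ and $|(\log\phi)''|\le2\alpha^2$. With $y=\beta\tanh\kappa x$, it follows that $\phi(x+\tau)/\phi(x)=e^{-\tau y}+O(\alpha^2)$. Hence
$$w_j(s)=\alpha y\cos vs-\tfrac14(\cosh y-1)+O(\alpha^2),$$
with an implied constant independent of $p_0$ and $c_1$. The first estimate follows:
$$|w_j(s)|\le C_1\beta^2\qquad(|\operatorname{Im}s|\le2R).\tag{14}$$

For real $s$, we have $w_j(s)\le\alpha|y|-y^2/8+O(\alpha^2)$. This is always at most $O(\alpha^2)$, and is positive only when $|y|\le C_2\alpha$ for an absolute constant $C_2$. In that case,
$$\phi(x)=(1-\tanh^2\kappa x)^{p/2}\ge e^{-C_2^2},$$
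provided $p_0\ge2C_2^2$. Since $\alpha\le c_1$, small enough $c_1$ gives the second estimate, $w_j(s)\le\phi(j-\lambda s)$.

By (14), each $B_t$ has nonnegative entries. The second estimate gives
$$B_t\mathbf 1\le\mathbf 1+\phi_t\le\mathbf 1+2\phi_{t+1}.$$
Together with (13), this yields $B_t(\mathbf 1+2k\phi_t)\le\mathbf 1+2(k+1)\phi_{t+1}$. Thus every product of at most $T$ consecutive matrices $B_t$ has row sums at most $3T$.

Now restrict the matrices to $|j|\le2T$. Their consecutive products have operator norm at most
$$3T\sqrt{4T+1}\le T^2.\tag{15}$$

Put $j_0=\lfloor\alpha T/8\rfloor$, and let $j_*$ be the integer nearest $\lambda\bar s_T$. Define $b_j=\phi_1(j)$ for $j\le j_0$ and $b_j=0$ otherwise. Let
$$X_0=0,\qquad X_{t+1}=B_tX_t+b.$$
The boundary cannot affect site $j_*$ within $T$ steps. By positivity, (12) and (13),
$$X_T(j_*)\ge\phi_T(j_*)-3T\max_{j>j_0}\phi_1(j)\ge e^{-\beta/2}-6Te^{-\kappa j_0}\ge\tfrac12.\tag{16}$$
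Also, $\|X_t\|\le T^4$ by (15).

**The loss.** Let $D=1000T^3$. The parameters are $s\in\mathbb R$ and $u_j\in\mathbb R^D$ for $|j|\le2T$, all initially zero. Let $V_j=I$ for $j<j_0$, and let the other $V_j$ be independent Haar matrices. For $z\in\mathbb R^D$ with $\|z\|\le1$, define
$$f_z(s,u)=\frac14+\chi(s)+\frac18\sum_j\|u_j\|^2-\frac18\sum_j\langle u_{j+1},V_ju_j\rangle+W(s,u)-T^{-20}\sum_jb_j\langle z,u_j\rangle,$$
$$W(s,u)=-\frac{\sum_jw_j(s)\,u_j^\top u_j}{2+u^\top u/(8R^2)}.$$

On the complex tube $\|\operatorname{Im}(s,u)\|\le2R$, the denominator has real part at least $\frac32+\|\operatorname{Re}u\|^2/(8R^2)$. By (14), $W$ is holomorphic there and $|W|\le8C_1c_1^2R^3$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Cauchy's estimate therefore gives, at every real point,
$$\|D^kW\|\le8C_1c_1^2R^3\,k!\,(2R)^{-k}.$$

The quadratic part has Hessian between $\Omega(T^{-2})I$ and $\frac12I$. Its sum with the linear term is thus at least $-O(T^{-37})$. Also, $|\chi^{(k)}|\le v^k/2$ for $k\ge1$. For small $c_1$ and large $T$, every $f_z$ is nonnegative, has $f_z(0)=3/4$, and satisfies the derivative bounds of Assumption 2.2 globally with $\rho=1$. The same holds for averages of these losses.

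**The retrained model.** Take $\mathcal D=(\mathbf e,-\mathbf e,0,\dots,0)$ for a uniform unit vector $\mathbf e$, and delete $-\mathbf e$. Put $a=T^{-20}/(n-1)$. Let $O_j=V_{j-1}\cdots V_{j_0}$, with $O_j=I$ for $j\le j_0$, and use the coordinates $\tilde u_j=O_j^\top u_j$.

With probability at least $0.99$, all dither terms satisfy $\nu\|\xi_t\|\le aT^{-10}$. We claim that the iterates $(s_t,\tilde u^t)$ then satisfy
$$|s_t-\bar s_t|\le a,\qquad \|\tilde u^t-aX_t\otimes\mathbf e\|\le a/10.\tag{17}$$

Assume (17) up to time $t$, so that $\|\tilde u^t\|\le2aT^4$. By (14) and Cauchy's estimate, $|w_j'|=O(1)$ on the real line. Hence $\tilde u^{t+1}$ differs from $(B_t\otimes I)\tilde u^t+a\,b\otimes\mathbf e$ by at most
$$O\big(a\|\tilde u^t\|+\|\tilde u^t\|^3/R^2\big)+aT^{-10}\le2aT^{-10}.$$
The clock update differs from the unperturbed clock map by at most $O(\|\tilde u^t\|^2)+aT^{-10}\le2aT^{-10}$. By (15), the errors in $\tilde u$ accumulate to at most $2aT^{-7}$. The clock map is $(1+1/T)$-Lipschitz, so its errors accumulate to at most $6aT^{-9}$. This proves (17).

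By (16) and (17), with probability at least $0.99$ the retrained model lies in
$$E=\big\{\langle u_{j_*},O_{j_*}\mathbf e\rangle>\|u_{j_*}\|/2\big\}.$$

**The unlearned model.** The loss $f_{\mathcal D}$ does not involve $\mathbf e$. The whole training trajectory can therefore be generated by $T$ queries of the kind in Lemma A.8, before $\mathbf e$ is revealed. Each later gradient query requires one further such query.

Let $k=j_*-j_0\ge\alpha T/4$, and suppose the unlearner makes fewer than $k$ queries. Apply Lemma A.8 to $V_{j_0},\dots,V_{j_*}$, revealing the other matrices for free. By Markov's inequality, the unlearned model lies in $E$ with probability at most $1/10$, averaged over the instance.

Averaging the $(1,\frac12)$ certificate over the instance now gives $0.99\le e/10+1/2$, which is false. The bound follows from (12). ∎

### A.4 Proof of Proposition 3.4

Use the clock from Appendix A.3. Its consecutive iterates are more than $2v/5$ apart. Let $\psi$ be a smooth bump with values in $[0,1]$, supported in $(-1/5,1/5)$ and equal to one on $[-1/10,1/10]$. For independent uniform signs $\varsigma_t$ and $z\in[-1,1]$, define
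$$f_z(s,u)=\frac14+\chi(s)-zT^{-p}\sum_{t<T}\varsigma_t\,\psi\Big(\frac{s-\bar s_t}{v}\Big)\sin u_t,\qquad u\in\mathbb R^T.$$
The bumps have disjoint supports. The last term and its derivatives through order $p$ are therefore $O_p(T^{-p/2})$, and the required bounds hold.

Start at zero, take $\mathcal D=(1,-1,0,\dots,0)$, and delete $-1$. Put $a=T^{-p}/(n-1)$. With probability at least $0.99$, all dither terms have norm at most $aT^{-2}$. By induction, the clock at step $t$ is then within $3a/T$ of $\bar s_t$. It lies on the flat part of bump $t$, where the bump exerts no force on it. Coordinate $u_t$ receives one increment $a\varsigma_t\cos u_t$, and its accumulated dither is at most $a/T$. The retrained model therefore has $\operatorname{sign}u_t=\varsigma_t$ for every $t$.

The original training trajectory is independent of the signs, and each query depends on at most one of them. After at most $T-3$ queries, an algorithm gets all the signs right with probability at most $1/8$. Certification would imply $0.99\le e/8+1/2$, which is false. ∎

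## B Limitations

The results concern oracle complexity. The logarithmic factor in (1) is large, so we do not claim a speedup at practical training lengths. We have not analyzed finite-precision arithmetic or run experiments.

Theorem 3.1 assumes full-batch training with a constant step size and a small Gaussian dither. Without the dither, Corollary 3.2 requires a valid bound on $\Gamma$, and gives no saving when $\Gamma$ is exponential in $T$. Analyticity excludes ReLU and the piecewise quadratic activation used in the experiments of [1].

Finally, our upper and lower bounds match at $R=T^{-1/4}$. For $R$ independent of $T$, we have shown only that the optimal exponent lies between $5/6$ and $7/8$.
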